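# Approximating the Minimum Information Loss under Proximity Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $(\varepsilon,m)$-anonymity principle of Li, Tao and Xiao protects a numerical sensitive attribute against being located in a short interval. Feasibility is easy to test, but to our knowledge no approximation guarantee is known for the total information loss. We give polynomial-time algorithms that meet the requirement exactly, in its absolute or relative form. They apply to loss measures under which the per-tuple loss of a group lies between its diameter and the length of any path through it. Interval lengths, suppression and taxonomy-based losses are all of this kind.

On a feasible table with $n$ tuples and any number of quasi-identifiers, we obtain a deterministic ratio $O(m^3)$ and an expected ratio $O(m\log n)$. When the underlying distance is an ultrametric, as for a single taxonomy or tuple suppression, we obtain a deterministic ratio $O(m)$. The last bound is optimal up to a constant factor. For some $c>0$ and every sufficiently large fixed $m$, ratio $cm$ is NP-hard to achieve, even for suppression of a single attribute.

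**General Terms:** Algorithms, Theory

**Keywords:** Privacy, Anonymization, $(\varepsilon,m)$-anonymity, Approximation

## 1. INTRODUCTION

Suppose that a clinic wishes to release Table 1. *Age* is a quasi-identifier (QI), and *Bill* is the sensitive attribute (SA). Generalization divides the tuples into QI-groups and replaces each age by an interval shared by its group. Li, Tao and Xiao [13] observed that distinct bills in a group give little protection when they are numerically close. Their $(\varepsilon,m)$-anonymity allows at most a $1/m$ fraction of a group to lie within $\varepsilon$ of any member's value.

| Age | Bill | Generalization (a) | Generalization (b) |
|---|---|---|---|
| 30 | 400 | [30, 32] | [30, 32] |
| 31 | 480 | [31, 33] | [31, 61] |
| 32 | 560 | [30, 32] | [30, 32] |
| 33 | 640 | [31, 33] | [33, 60] |
| 60 | 420 | [60, 61] | [33, 60] |
| 61 | 660 | [60, 61] | [31, 61] |

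**Table 1: Two (100, 2)-anonymous generalizations of Age**

Both generalizations satisfy the same requirement. The interval lengths total 10 in (a) and 118 in (b), which results from dealing the sorted bills into groups in rotation.

### 1.1 Motivation: Utility Guarantees

The goal set in [13] is an $(\varepsilon,m)$-anonymous table of minimum total loss. That paper characterizes the feasible tables and gives a heuristic for the optimization. It leaves open how close to the optimum an efficient algorithm can get.

The difficulty is that similarity is not transitive. In Table 1, each bill is within 100 of the next larger one. A conversion to categories must therefore either separate two similar bills or put all six together. In a larger table, the tuples that a group can accept depend on the exact gaps between its values, so one repair can force a long sequence of others.

### 1.2 Contributions

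We prove three results for the loss measures of Definition 2. Neither algorithm relaxes $\varepsilon$ or $m$ or discards a tuple, and both run in polynomial time when $m$ is part of the input.

- **Theorem 1.** The loss can be approximated within $O(m)$ for ultrametric measures, and within an expected factor $O(m\log n)$ in general.
- **Theorem 2.** It can be approximated deterministically within $O(m^3)$. For fixed $m$, this is a constant independent of $n$, $\varepsilon$ and the number of attributes.
- **Theorem 3.** For large fixed $m$, some ratio $\Omega(m)$ is NP-hard to achieve, even for an ultrametric measure.

Thus, unless P = NP, the best ratio is $\Theta(m)$ in the ultrametric case and lies between $\Omega(m)$ and $O(m^3)$ in general. By comparison, $k$-anonymity admits ratio $O(\log k)$ for fixed $k$ [11, 16].

The main idea is to read the SA as time and a group as a carrier that travels through the QI-space, collecting tuples. This enforces separation of values but not group sizes. We restore the sizes by using the values of an unbalanced group as a clock, which locates a partner for a single cheap exchange.

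Section 2 states the problem, and Section 3 discusses the closest known guarantees. Section 4 proves the structural lemmas, Section 5 gives the algorithms, and Section 6 proves the lower bound. Sections 7 and 8 cover related work and open questions.

## 2. FORMALIZATION

The microdata $T$ has $n$ tuples, $d$ QI-attributes and one SA with positive values. We assume $m\ge2$.

### 2.1 The Privacy Requirement

DEFINITION 1 ([13]). *The* **neighborhood** *of a value $v$ is $[v-\varepsilon,v+\varepsilon]$ in the absolute version and $[(1-\varepsilon)v,(1+\varepsilon)v]$ in the relative version. A partition of $T$ is* **$(\varepsilon,m)$-anonymous** *if, in every group $G$, the neighborhood of each member's value contains the values of at most $|G|/m$ members.*

We assume that such a partition exists, which can be tested as in [13]. In the relative version this forces $\varepsilon<1$.

### 2.2 Information Loss

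Let $\lambda(G)$ be the information lost by each tuple of a group $G$, and let $\delta(t,t')=\lambda(\{t,t'\})$.

DEFINITION 2. *The measure $\lambda$ is* **admissible** *if $\delta$ is a rational pseudometric computable in polynomial time, and every ordering $t_1,\dots,t_k$ of every group $G$ satisfies*
$$\operatorname{diam}(G)\le\lambda(G)\le\sum_{i<k}\delta(t_i,t_{i+1}),$$
*where the diameter is taken under $\delta$. It is* **ultrametric** *if also $\delta(t,t'')\le\max\{\delta(t,t'),\delta(t',t'')\}$ for all tuples.*

The length of the bounding interval on one attribute is admissible. The weight of the lowest common ancestor in a taxonomy is ultrametric, if weights vanish at the leaves and do not decrease upwards. Suppression of an attribute, or of all QI-values of a tuple, is the case of a flat taxonomy.

Nonnegative combinations of admissible measures are admissible. In particular, the normalized interval measure in the experiments of [13] is admissible up to a positive additive constant, which can only improve a ratio.

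PROBLEM 1. *Find an $(\varepsilon,m)$-anonymous partition that minimizes $\sum_G|G|\lambda(G)$. The minimum is denoted by* OPT.

## 3. LIMITATIONS OF THE KNOWN GUARANTEES

**$k$-anonymity.** This is the case $\varepsilon=0$, $m=k$, with distinct SA values. Aggarwal et al. [1] achieve ratio $O(k)$. Ratio $O(\log k)$ is possible in time exponential in $k$ [11, 16]. These methods rely on the fact that adding tuples to a valid group keeps it valid, which fails here.

**$l$-diversity.** This is the case $\varepsilon=0$, $m=l$. The closest earlier result is that of Xiao, Yi and Tao [19], who obtain ratio $l$ for tuple suppression and $l\cdot d$ for the number of suppressed entries. Li, Yi and Zhang [12] obtain ratio 2 for a different objective, the maximum radius. Both arguments use the disjointness of the SA categories. Theorem 1 extends the tuple-suppression ratio, up to a constant, to every $\varepsilon$ and every ultrametric measure. Theorems 1 and 2 also give $l$-diversity ratios that do not depend on $d$.

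**Fair clustering.** Overlapping classes, such as intervals of values, can be handled by the rounding method of Bera et al. [4]. It violates the constraints by an additive amount, so its output need not be $(\varepsilon,m)$-anonymous.

## 4. CHARACTERISTICS OF ANONYMOUS GROUPS

### 4.1 Reduction to Chains

In the absolute version, let $s(t)$ be the SA value of $t$ and let $e=\varepsilon$. In the relative version, follow [13] by letting $s(t)$ be the logarithm of the value and $e=\log\frac1{1-\varepsilon}$. Our algorithms only compare these quantities, so no logarithm has to be computed. From now on, the *value* of $t$ means $s(t)$.

Two tuples *conflict* if their values differ by at most $e$. We write $t\prec t'$ if $s(t')>s(t)+e$.

DEFINITION 3. *A* **chain** *is a possibly empty set $t_1\prec\dots\prec t_k$. Its* **head** *is $t_1$, its* **links** *are the pairs $(t_i,t_{i+1})$, and its* **length** *is $\sum_i\delta(t_i,t_{i+1})$. It is* **full** *if $k\ge m$.*

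The next lemma is the argument behind Theorem 1 of [13].

LEMMA 1. *A partition into full chains is $(\varepsilon,m)$-anonymous. Every $(\varepsilon,m)$-anonymous partition can be refined into full chains.*

PROOF. In a chain, each neighborhood contains only one member, which proves the first claim. For the second, let $\omega$ be the largest size of a pairwise conflicting subset of a group $G$. Such a subset lies in the neighborhood of its largest value, so $\omega\le|G|/m$. Deal the sorted tuples into $\omega$ piles in rotation. Each pile is a chain with at least $\lfloor|G|/\omega\rfloor\ge m$ members. □

Let $W$ be the minimum of $\sum_G|G|\operatorname{diam}(G)$ over partitions into full chains.

LEMMA 2. *A partition into full chains of total length $L$ yields a solution of loss at most $2mL$. Moreover, $W\le\mathrm{OPT}$.*

PROOF. Cut each chain into consecutive pieces of sizes between $m$ and $2m-1$, and apply the upper bound in Definition 2. The second claim follows from the lower bound in Definition 2 and Lemma 1. □

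### 4.2 Exchanges

For a chain $A$ and an interval $J$, let $A_J$ be the set of its tuples with values in $J$.

LEMMA 3. *Let $A,B$ be disjoint chains and $f$ a positive integer. Suppose that (a) $|A|-|B|\ge f$, or (b) $|A_J|-|B_J|\ge f+2$. Then tuples can be exchanged so that $A$ and $B$ become chains of sizes $|A|-f$ and $|B|+f$, with at most four new links. In case (b), only tuples with values in $J$ move.*

PROOF. Sort $A\cup B$ and cut it into blocks at every gap larger than $e$. Tuples of different blocks do not conflict. Within a block, the tuples alternate between $A$ and $B$. Hence any contiguous part of a block has surplus $-1$, $0$ or $1$, where the surplus is its $A$-count minus its $B$-count.

In case (a), the blocks have total surplus at least $f$. In case (b), so do the blocks contained in $J$, because at most two other blocks have tuples in $J$. Some run of consecutive such blocks therefore has surplus exactly $f$. Swap $A$ and $B$ on this run. Each resulting chain consists of three contiguous pieces of the old chains, so it has at most two new links. □

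The number of new links does not depend on $f$. We can thus bound costs by counting exchanges.

## 5. GENERALIZATION ALGORITHMS

Sections 5.1–5.4 prove Theorem 1. Section 5.5 independently proves Theorem 2.

### 5.1 Schedules

A *decomposition* is a sequence of partitions $P_0,\dots,P_H=\{T\}$, each refining the next. Parts of $P_0$ must have diameter 0, and parts of $P_i$ diameter at most $2^i$. Let $\ell(G)$ be the least $i$ such that $G$ lies in one part of $P_i$.

Fix a decomposition and a partition $\mathcal G$ into full chains that attains $W$. Put
$$\Psi=\sum_{G\in\mathcal G}|G|\,(2^{\ell(G)}-1).$$
We will find full chains of total length $O(\Psi)$ without knowing $\mathcal G$.

Let $h=\max_{G\in\mathcal G}\ell(G)$, so that $2^h-1\le\Psi$. The algorithm tries every $h$, skips those for which the linear program below is infeasible, and keeps the shortest output.

The parts at levels $0,\dots,h$ form a forest, in which equal sets at different levels are distinct nodes. A node $S$ at level $i$ has weight $w_S=2^i$, which is also the weight of the edge above it. Let $q_S=\lfloor|S|/m\rfloor$.

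The *times* are $\tau_0=-\infty$ and the distinct values $\tau_1<\tau_2<\cdots$ in $T$. A tuple $t$ is *active* at the times in $[s(t),s(t)+e]$. Two tuples conflict exactly when they are active at a common time.

The first *checkpoint* is $\tau_1$. Each later checkpoint is the first time exceeding the previous checkpoint by more than $e$. For a function $u$ of time, define the seminorm
$$\|u\|=\sum_{j\ge1}|u(\tau_j)-u(\tau_{j-1})|+\sum_{\text{checkpoints }\tau}|u(\tau)|.$$
A chain has at most one value from one checkpoint up to, but excluding, the next. The same holds from the last checkpoint onwards. Comparing each value with the checkpoint that begins its range gives
$$\sum_{t\in B}|u(s(t))|\le\|u\|\qquad\text{for every chain }B.\tag{1}$$

DEFINITION 4. *A* **schedule** *places an amount $p_S(\tau)\ge0$ of carriers at each node $S$ at each time $\tau$. Let $z_S(\tau)$ be the total amount in the subtree of $S$. At a root, $z_S$ must be constant. At a leaf, $z_S(\tau)$ must be at least the number of its active tuples. We write*
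$$y_S=z_S(\tau_0),\qquad u_S=z_S-y_S,\qquad \operatorname{cost}(z)=\sum_Sw_S\|u_S\|.$$
*The schedule is* **grounded** *if every $y_S$ is an integer at most $q_S$. Its* **price** *is $\sum m\,w_S\,p_S(\tau_0)$, summed over non-leaf nodes.*

Place $q_S-\sum_{Q\text{ child of }S}q_Q\ge0$ *tokens* at each node $S$, so that its subtree holds $q_S$ tokens. A token at $S$ has price $mw_S$, or 0 if $S$ is a leaf.

Our linear program chooses a schedule $z$ and a number $x_j\in[0,1]$ for each token $j$. It requires $y_S\le x(S)$, where $x(S)$ sums over the tokens in the subtree of $S$. It minimizes $\operatorname{cost}(z)+\sum_jx_j\operatorname{price}(j)$.

LEMMA 4. *The optimum of the linear program is at most $5\Psi$.*

PROOF. Call $t\in S$ *crossing* for $S$ if its group in $\mathcal G$ is not contained in $S$. If $c_S$ counts these tuples, then $\sum_Sw_Sc_S=\Psi$.

Let $z_S(\tau)$ be the number of groups contained in $S$ plus the number of crossing tuples active at $\tau$. A group has at most one active tuple. It therefore contributes to at most one child of $S$, and in that case also to $S$. So $z$ defines a schedule. The activity indicator of a tuple has seminorm at most 3, whence $\operatorname{cost}(z)\le3\Psi$.

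Process the groups by increasing $\ell(G)$. Give each an unused token from the subtree of the lowest node containing it. One is available, since at most $q_S$ groups lie in $S$. Its price is 0 if $\ell(G)=0$, and otherwise at most $m2^{\ell(G)}\le2|G|(2^{\ell(G)}-1)$. Setting $x_j=1$ for these tokens and 0 for the others adds at most $2\Psi$. □

### 5.2 Rounding the Schedule

We first round the initial positions. The map $\sigma$ in the proof comes from Bubeck et al. [5].

LEMMA 5. *A grounded schedule whose cost and price sum to at most $40\Psi$ can be found in polynomial time.*

PROOF. Let $(z,x)$ solve the linear program.

*Step 1.* Define $\sigma(v)=v-\operatorname{dist}(v,\mathbb Z)$. This map is nondecreasing, 2-Lipschitz and superadditive, and it fixes integers. Hence $\bar z_S=\sigma(z_S)$ defines a schedule of cost at most $2\operatorname{cost}(z)$. We mark its associated quantities with bars.

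*Step 2.* Let $\hat x_j=\min\{1,2x_j\}$. We claim that $\hat x(S)\ge\lceil\sigma(x(S))\rceil$. Put $k=\lfloor x(S)\rfloor$. If $x(S)\le k+\frac12$, the right side is $k$ and the claim is clear. Otherwise the right side is $k+1$. Let $a$ count the tokens in the subtree with $x_j\ge\frac12$. Either $a\ge k+1$, or
$$\hat x(S)\ge a+2(x(S)-a)>2k+1-a\ge k+1.$$
This proves the claim.

The constraints in the claim concern a laminar family and have integer right sides, so they define an integral polytope in the unit cube. We can therefore choose tokens of total price at most $2\sum_jx_j\operatorname{price}(j)$ such that the number $y'_S$ chosen in each subtree satisfies $\bar y_S\le y'_S\le q_S$. Let $\pi'_S$ be the number chosen at $S$ itself.

*Step 3.* Let $\pi_S=\bar p_S(\tau_0)$. Working bottom-up, spread the amount $\pi_S$ over the chosen tokens in the subtree of $S$, with at most one unit in total on any token. This is possible because $\bar y_S\le y'_S$. Let $\phi(S,Q)$ be the fraction of $\pi_S$ placed at node $Q$, or 0 if $\pi_S=0$. Define
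$$b_S=(\pi_S-\bar p_S)^+,\qquad p'_Q=\pi'_Q+(\bar p_Q-\pi_Q)^+-\sum_S\phi(S,Q)\,b_S.$$
In words, whatever $\bar z$ withdraws from the initial stock at $S$ is now withdrawn from the tokens representing that stock.

Since $b_S\le\pi_S$ and $\sum_S\phi(S,Q)\pi_S\le\pi'_Q$, we have $p'_Q\ge0$. At a leaf $Q$, the proper ancestors withdraw at most $\pi'_Q-\pi_Q$, so $p'_Q\ge\bar p_Q$. Summing over a subtree gives
$$z'_Q-y'_Q=\bar u_Q-\sum_{S\text{ above }Q}\phi^*(S,Q)\,b_S,$$
where $\phi^*(S,Q)$ is the fraction of $\pi_S$ placed in the subtree of $Q$. The right side vanishes at roots and at time $\tau_0$. Thus $z'$ is a grounded schedule, and its price is that of the chosen tokens.

The weights are geometric, so $\sum_{Q\text{ below }S}w_Q\phi^*(S,Q)\le w_S$. Also $b_S=(\sum_{Q\text{ child of }S}\bar u_Q-\bar u_S)^+$, which gives $\sum_Sw_S\|b_S\|\le3\operatorname{cost}(\bar z)$. Therefore $\operatorname{cost}(z')\le4\operatorname{cost}(\bar z)\le8\operatorname{cost}(z)$. Lemma 4 completes the proof. □

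The next proof adapts the balanced rounding of Bansal et al. [3]. It uses a standard fact about flows on trees. One integral placement can be turned into another by moving carriers from nodes that lose to nodes that gain, so that the number of crossings of the edge above $S$ equals the absolute change in $z_S$.

LEMMA 6. *A grounded schedule $z$ can be converted in polynomial time into an integral schedule with the same initial placement and cost at most $9(\operatorname{cost}(z)+2^h-1)$.*

PROOF. Let $M=2n^2$, and round every $z_S(\tau)$ down to a multiple of $1/M$. The result is a schedule with the same $y$. Each non-root seminorm grows by at most $2n/M$, and the non-root weights sum to at most $n(2^h-1)$. The cost thus grows by at most $2^h-1$. Call the new schedule $z$ again.

Maintain $M$ integral placements $z^1,\dots,z^M$ with average $z(\tau)$, all initially equal to $y$. To advance one time step, apply the tree fact to $Mz$, and perform each move in a copy having a carrier at its origin. Then rebalance as follows.

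Call $S$ *balanced* if the numbers $z^i_S$ differ by at most 1. Roots are always balanced. Take a highest unbalanced node $S$, with parent $P$, and let copies $i$ and $i'$ have the largest and smallest counts at $S$.

Descend from $S$ through nodes with $z^i>z^{i'}$ until reaching a node $U$ with $p^i_U>p^{i'}_U$. Since $P$ is balanced, either $p^{i'}_P>p^i_P$, or some sibling of $S$ has $z^{i'}>z^i$. In the first case let $U'=P$. In the second, descend likewise from that sibling to a node $U'$ with $p^{i'}_{U'}>p^i_{U'}$. Move a carrier from $U$ to $U'$ in copy $i$, and one from $U'$ to $U$ in copy $i'$. The average is unchanged, and the total distance moved is at most $8w_S$.

To bound this movement, define
$$\Phi_Q=\min_{k\in\mathbb Z}\sum_i\operatorname{dist}(z^i_Q,[k,k+1]).$$
Wherever rebalancing changes subtree counts, it passes a unit from a larger count to a smaller one. By convexity, no $\Phi_Q$ increases. At $S$, the minimizing interval can be chosen between the extreme counts, which differ by at least 2. Hence $\Phi_S$ falls by at least 1.

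An ordinary move raises $\Phi_Q$ by at most 1, and only if it crosses the edge above $Q$. The potential $\sum_Qw_Q\Phi_Q$ starts at 0 and stays nonnegative. So rebalancing moves at most eight times as far as the ordinary moves. The unweighted sum $\sum_Q\Phi_Q$ bounds the number of rebalancing steps polynomially.

Once all nodes are balanced, every $z^i_S(\tau)$ is the floor or ceiling of $z_S(\tau)$. As $y_S$ is an integer, the average of $|z^i_S(\tau)-y_S|$ equals $|z_S(\tau)-y_S|$. The checkpoint terms are thus preserved on average, and the variation terms grow by a factor of at most 9. Return the cheapest copy. □

### 5.3 Restoring the Group Sizes

A carrier in an integral schedule may collect far fewer than $m$ tuples. The next lemma repairs this, and is the main step.

LEMMA 7. *An integral grounded schedule $z$ yields, in polynomial time, a partition into full chains of total length at most $34\operatorname{cost}(z)+12\operatorname{price}(z)$.*

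PROOF. Write $D_S=\|u_S\|$. A carrier is *inside* $S$ when it is in the subtree of $S$. Its *home* is its node at time $\tau_0$.

*Step 1: initial chains.* Move individual carriers using the tree fact, so that the edge above $S$ is crossed at most $D_S$ times. At time $s(t)$, give tuple $t$ a free carrier at its leaf, which stays there while $t$ is active. This is possible because the tuples active at two consecutive times number at most the smaller of the leaf's two carrier counts. The tuples held by each carrier form a chain. The carrier's *excess* is their number minus $m$.

A *resident* of $S$ is a carrier that is inside $S$ at all times. A *visit* is a maximal run of consecutive times during which a non-resident is inside $S$. Every visit starts or ends with a crossing, so $S$ has at most $D_S$ visits.

*Step 2: reservations.* For accounting only, let each carrier reserve $m$ previously unreserved tuples of its home, taking homes bottom-up. This succeeds since $my_S\le|S|$. Let $g_S$ count the tuples of $S$ reserved from homes strictly above $S$, and let $r_S$ count those never reserved. Then
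$$|S|=my_S+g_S+r_S,\qquad\sum_Sw_Sg_S\le\operatorname{price}(z).\tag{2}$$

*Step 3: repair.* Process the nodes level by level, starting at the leaves. All carriers are initially *open*. A *closed* carrier has a full chain, which is never changed again.

At node $S$, let $\kappa$ be $r_S$ minus the total excess of the carriers closed so far in its subtree. Apply these rules until none applies.

1. Close an open resident whose excess is in $[0,\kappa]$.
2. If two open residents have excesses of opposite signs, use Lemma 3(a) to bring the one of smaller absolute excess to 0, and close it.
3. Let $B$ be an open resident of absolute excess $f\ge1$, and let $J$ be a visit of a carrier $A$. Suppose that $B$ has negative excess and $|A_J|-|B_J|\ge f+2$, or positive excess and $|B_J|-|A_J|\ge f+2$. Use Lemma 3(b) to bring the excess of $B$ to 0, and close $B$.

Since $r_S$ is additive over children, $\kappa$ is always nonnegative. A closed carrier is a resident of a node that is in the subtree of $S$ or disjoint from $S$, so it makes no visits to $S$.

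The following invariant holds for every node $Q$ at the current or a higher level:

> (I) A tuple $t$ belongs to $Q$ if and only if its carrier is inside $Q$ at time $s(t)$.

It holds after Step 1. An exchange at $S$ moves only tuples $t\in S$, between two carriers that are both inside $S$ at time $s(t)$. Each relevant $Q$ contains $S$ or is disjoint from it, so (I) is preserved.

*Step 4: few residents stay open.* We claim that the number $o$ of open residents left at $S$ satisfies
$$o\le3D_S+g_S.\tag{3}$$
Assume $o\ge1$. By Rules 1 and 2, their excesses are nonzero and have the same sign. Let $B$ be one with the smallest absolute excess $f$.

Let $k\le y_S$ be the number of all residents, and let $X$ be the number of tuples of $S$ held by non-residents. By (2), the total excess of the open residents is
$$E=m(y_S-k)-X+g_S+\kappa.\tag{4}$$

We now use the values of $B$ as a clock. By (I), $X$ is the sum of $|A_J|$ over all visits $(A,J)$. Exactly $z_S(\tau)-k$ visits are in progress at time $\tau$. Hence
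$$X=\sum_{(A,J)}\bigl(|A_J|-|B_J|\bigr)+|B|(y_S-k)+\sum_{t\in B}u_S(s(t)).\tag{5}$$
By (1), the last sum has absolute value at most $D_S$.

Suppose the excesses are negative. Since Rule 3 does not apply, each term of the first sum is at most $f+1\le2f$. As $|B|<m$, equation (5) gives $X\le m(y_S-k)+3fD_S$. Then (4) yields $of\le-E\le3fD_S$.

Suppose the excesses are positive. Each term of the first sum is now at least $-2f$, and $|B|>m$. So $X\ge m(y_S-k)-3fD_S$. Since Rule 1 does not apply, $\kappa<f$. Therefore
$$of\le E\le3fD_S+g_S+\kappa<f(3D_S+g_S+1).$$
All these quantities are integers, so (3) follows in both cases.

At a root, $D_S=g_S=0$, and every carrier of that tree is a resident. By (3), all carriers are eventually closed.

*Step 5: length.* Each exchange closes a resident. Consider a resident of a non-leaf node $S$ that is open when work on $S$ begins. It has home $S$, or it crosses the edge above a child, or it is a resident left open at a child. By (3), the number of exchanges at $S$ is at most
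$$p_S(\tau_0)+\sum_{Q\text{ child of }S}(4D_Q+g_Q).\tag{6}$$

Say that a link has level $j$ if its endpoints first share a part at level $j$. Its length is at most $2^j$, and is 0 if $j=0$.

When work at level $j-1$ ends, every link of level $j$ leads out of a node $Q$ at level $j-1$. By (I), these links correspond to distinct exits of carriers from $Q$, of which there are at most $D_Q$. Summed over $j$, such links have length at most $2\operatorname{cost}(z)$.

Every other final link of level $j\ge1$ was created by an exchange at a node $S$ of level at least $j$, and so has length at most $w_S$. By Lemma 3, (6) and (2), these links have total length at most $32\operatorname{cost}(z)+12\operatorname{price}(z)$. □

### 5.4 Choosing the Decomposition

THEOREM 1. *For every admissible measure, a randomized polynomial-time algorithm always returns an $(\varepsilon,m)$-anonymous partition, whose expected loss is $O(m\log n)\cdot\mathrm{OPT}$. For an ultrametric measure, a deterministic polynomial-time algorithm achieves $O(m)\cdot\mathrm{OPT}$.*

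PROOF. Lemmas 5–7 give full chains of total length $O(\Psi)$. By Lemma 2, it remains to compare $\Psi$ with $W$. If all distances vanish, Lemma 1 gives loss 0. Otherwise scale the smallest positive distance to 2. The number of levels below is polynomial in the input size.

For an ultrametric, let $P_i$ consist of the classes of the equivalence relation $\delta\le2^i$. Then $2^{\ell(G)}-1\le2\operatorname{diam}(G)$, so $\Psi\le2W$.

In general we use the random decomposition of Fakcharoenphol, Rao and Talwar [8]. We repeat their analysis because we need it for sets rather than pairs. Choose a random order of $T$ and a uniform $\theta\in[0,1)$, and put $R_i=2^{i-1-\theta}$. Take $H$ large enough that $R_H\ge\operatorname{diam}(T)$. At level $i$, each tuple selects the first tuple of the order within distance $R_i$. Two tuples share a part of $P_i$ if their selections agree at all levels from $i$ to $H$. This is a decomposition.

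Fix $G$, and list the tuples by their distances $a_1\le\dots\le a_n$ to $G$. Suppose the selections in $G$ disagree at level $i$. Let the $j$-th listed tuple be the first in the random order within distance $R_i$ of $G$. Then $a_j\le R_i<a_j+\operatorname{diam}(G)$. This tuple also precedes all those listed before it, an event of probability $1/j$ that is independent of $\theta$.

For any interval $I$, we have $\mathbb E\sum_iR_i\mathbf 1[R_i\in I]\le|I|/\ln2$. If $\ell(G)\ge1$, the selections disagree at level $\ell(G)-1$, and $2^{\ell(G)}<8R_{\ell(G)-1}$. Consequently,
$$\mathbb E\bigl[2^{\ell(G)}-1\bigr]\le\frac8{\ln2}\operatorname{diam}(G)\sum_{j\le n}\frac1j.$$
Hence $\mathbb E\Psi=O(\log n)\,W$. □

### 5.5 A Ratio Independent of the Table Size

The second algorithm works directly with $\delta$. It builds chains with enough tuples near their heads, and then balances their sizes.

LEMMA 8. *In polynomial time one can partition $T$ into nonempty chains of total length $L\le mW$, and assign them pairwise disjoint sets $K(A)\subseteq T$ of $m$ tuples each, such that*
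$$\Lambda:=\sum_A\sum_{t\in K(A)}\delta(t,\operatorname{head}(A))\le3m^2W.$$

PROOF. Consider a transportation problem in which each tuple demands one unit. Each tuple $t$ provides two suppliers. Its *predecessor supplier* has capacity 1 and may serve any $t'\succ t$. Its *share* has capacity $1/m$ and may serve any $t'$. In both cases the unit cost is $\delta(t,t')$.

In a full chain $G$, serve the head by $m$ shares from $G$, and each other tuple by its predecessor. This costs at most $|G|\operatorname{diam}(G)$, so the optimum is at most $W$. By integrality of flows, we can find an optimal solution in multiples of $1/m$.

Join two tuples if a supplier of one serves the other. A component $C$ in which the solution costs $W_C$ has total edge length at most $mW_C$. Traversing a spanning tree orders $C$ along a path of length at most $2mW_C$. Cut this order into *batches* of $m$ tuples and at most one incomplete batch.

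Replace the shares in each batch by one supplier of capacity 1, whose cost for $t'$ is the least distance from the batch to $t'$. Our solution becomes a fractional bipartite matching of cost at most $W_C$. It is a convex combination of integral matchings that cover all demands. Those avoiding the incomplete batch have total weight at least $1/m$. Hence the cheapest such matching costs at most $mW_C$, and we compute it.

Its predecessor edges partition $C$ into chains. The head of each chain $A$ is matched to its own complete batch, which we take as $K(A)$. Summing over components gives $L\le mW$. Each member of $K(A)$ is no farther from the head than the matching cost plus the path length of the batch. So $\Lambda\le m(mW+2mW)$. □

LEMMA 9. *Such chains can be turned in polynomial time into a partition into full chains of total length $O(mL+\Lambda)$.*

PROOF. Call the original head of each chain its *anchor*, and put $\Lambda'=mL+\Lambda$.

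*Step 1: claims.* Give each chain $A$ a set of $m$ slots located at its anchor. One matching assigns the first $\min\{m,|A|\}$ tuples of $A$ to these slots, at total distance at most $mL$. Another assigns $K(A)$ to them, at total distance $\Lambda$.

Each slot left empty by the first matching starts an alternating path that ends at a tuple left unused by the first matching. These paths are disjoint. Thus each chain $B$ with $|B|<m$ can *claim* $m-|B|$ tuples, each at a position beyond $m$ in its own chain. All claimed tuples are distinct, and their distances to their claimants' anchors sum to at most $\Lambda'$.

*Step 2: claims beyond position $2m$.* For each chain $A$ with more than $2m$ tuples, form a pool from its first $2m$. Process the claims on its later tuples in order of position. For each claim, add the claimed tuple to the pool, and give the claimant a pool tuple that conflicts with none of its members. Such a tuple exists: the claimant has fewer than $m$ members, and each conflicts with at most two tuples of $A$.

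The pool has size $2m$ between claims. A link of $A$ therefore separates the given tuple from the claimed tuple at most $2m$ times. So the distances from the given tuples to their recipients' anchors sum to at most $\Lambda'+2mL$.

Each such $A$ retains at least $2m$ tuples. Cut pieces of size $m$ off its end until fewer than $3m$ remain. These pieces are final, and over all chains their length is at most $L$.

At most $m$ claims remain on any chain, and the chain can give up that many tuples and stay full. From now on, only the numbers of tuples owed matter.

*Step 3: the remaining claims.* Pretend that every tuple of a non-final chain is located at the anchor of that chain, and keep these pretend locations fixed. The total displacement is at most $\Lambda'+5mL$. For any partition of these tuples into chains, the true length exceeds the pretend length by at most twice this amount. The current pretend length is 0.

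The remaining claims form an integral transportation plan between anchors, of cost at most $\Lambda'+mL$. Cancel cycles without increasing the cost, until the support is a forest. Its edge lengths sum to at most $\Lambda'+mL$.

We execute each edge by one exchange. If it carries $f$ units, the donor has at least $m+f$ tuples and the recipient at most $m-f$. So Lemma 3(a) applies in any order of execution.

We choose an order in which no tuple is passed on too far. Execute the edges of length 0 first. Then take the length classes $(2^{j-1},2^j]$ by increasing $j$. Root the forest. Within a class, execute first the edges whose upper endpoint has even depth, and then the others.

Each half of a class is a disjoint union of stars, so a tuple moves at most twice in each half. Up to the end of class $j$, its pretend location thus stays within $\sum_{i\le j}4\cdot2^i\le8\cdot2^j$ of its holder's anchor. A link created in class $j$ has pretend length at most $17\cdot2^j$, which is at most 34 times the length of the executed edge. The final pretend length is at most $136(\Lambda'+mL)$, and every chain is full. □

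THEOREM 2. *For every admissible measure, a deterministic polynomial-time algorithm returns an $(\varepsilon,m)$-anonymous partition of loss $O(m^3)\cdot\mathrm{OPT}$.*

PROOF. Lemmas 8 and 9 give full chains of total length $O(m^2W)$. Apply Lemma 2. □

## 6. HARDNESS OF APPROXIMATION

Take a single QI-attribute. A group is *pure* if its members agree on it, and *mixed* otherwise. Let $\lambda$ be 0 for pure groups and 1 for mixed groups. This measure is ultrametric, and the loss is the number of suppressed tuples.

We use the following theorem of Feige [9]. Consider formulas with three distinct variables per clause, in which each variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

Our table tests one formula $\Theta(m)$ times along the SA axis. If the formula is satisfiable, the same few mixed groups pass all the tests. Otherwise, every repetition needs mixed groups of its own.

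### 6.1 The Construction

Fix $m\ge31$, and let $R=\lfloor(m-1)/30\rfloor$. Let the formula have $N\ge R$ variables.

The *owners* are the $2N$ literals and a special symbol $*$. There is a tuple $(o,i,j)$ for every owner $o$, *layer* $i\in\{1,\dots,m\}$ and *band* $j\in\{1,\dots,2R\}$. The tuples of a literal have that literal as their QI-value. Each tuple of $*$ has a QI-value of its own.

Each tuple will receive an offset $\theta\in(0,1)$. Its SA value is $i+\theta$ in the absolute version, with $\varepsilon=1$. It is $2^i(1+\theta)$ in the relative version, with $\varepsilon=1/2$. In both versions, tuples in the same layer conflict, and tuples at least two layers apart do not. A tuple precedes one in the next layer exactly when its offset is smaller.

At each boundary between consecutive layers, we prescribe when $(o,i,j)\prec(o',i+1,j')$, using one of three types.

- **Plain:** exactly when $j\le j'$.
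- **Junction $k$:** exactly when $j\le j'$ or $(j,j')=(k+1,k)$.
- **Test in band $k$ of disjoint literal sets $C_1,\dots,C_p$:** as for a plain boundary, except that $j=j'=k$ also requires $\alpha(o)\le\beta(o')+1$. Here $\alpha=\beta=a$ on $C_a$, $\alpha=\beta=0$ on the other literals, $\alpha(*)=p+1$ and $\beta(*)=0$.

A clause shares literals with at most 12 others. So the clauses can be divided greedily into 13 families, each consisting of disjoint sets. For $r=1,\dots,R$, *stage $r$* consists of the following 30 consecutive boundaries.

1. Junction $2r-1$.
2. Fourteen tests separated by plain boundaries. Thirteen test the clause families in band $2r-1$. The last tests all pairs $\{x,\bar x\}$ in band $2r$.
3. Junction $2r-1$, followed by junction $2r$. When $r=R$, the latter is replaced by a plain boundary.

All remaining boundaries are plain.

LEMMA 10. *Offsets realizing these relations can be computed in polynomial time.*

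PROOF. A layer borders at most one test. Give a tuple in the tested band the key $(j,\alpha(o))$ if it lies just before the test, and $(j,\beta(o))$ if just after. Give every other tuple the key $(j,0)$. Order keys lexicographically.

The prescribed predecessors of a tuple $t'$ in the previous layer are those with keys up to a threshold. This threshold is a nondecreasing function of the key of $t'$.

Proceed layer by layer, keeping the offsets of layer $i$ multiples of $(n+1)^{-i}$ and a strictly increasing function of the key. Each key of layer $i+1$ must go into a specified gap determined by these offsets and the endpoints 0 and 1. Every gap contains at least $n$ multiples of $(n+1)^{-i-1}$, so the keys can be placed in order. □

### 6.2 The Gap

Refinement does not increase this loss. By Lemma 1, we may therefore consider only full chains, each of which has exactly one tuple per layer. The loss is $m$ times the number of mixed groups. Call a tuple *exposed* if its group is mixed.

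At a test, choose $o_a\in C_a$ for each $a$. A valid way to link the tested band is
$$*\to o_p,\quad o_p\to o_{p-1},\quad\dots,\quad o_1\to*,\tag{7}$$
with every other owner linked to itself. (If $p=0$, link $*$ to itself.) Everywhere else, a tuple can be linked to the one with the same owner and band. Hence the table is always feasible.

LEMMA 11. *If the formula is satisfiable, some solution has at most $4N$ mixed groups.*

PROOF. Fix a satisfying assignment. For each literal, mark one of its tuples in every layer, starting in band 1. At a junction, the mark can change band by swapping the literal's two links. Route the mark so that, during the tests of stage $r$, it is in band $2r-1$ if the literal is true and in band $2r$ otherwise. For $r<R$, the last two junctions of the stage take it to band $2r+1$.

Every tested set now has a literal marked in the tested band. Use these literals in (7), and let all remaining links keep their owner and band. Marked tuples and tuples of $*$ are then linked only to one another, and all other groups are pure. At most $2N+2R\le4N$ groups are mixed. □

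LEMMA 12. *If every assignment violates at least a $\gamma$ fraction of the clauses, every solution has at least $\gamma RN/3$ mixed groups.*

PROOF. Consider a boundary other than junction $k$. Tuples in bands above $k$ can be followed only by tuples in bands above $k$, and the two layers have equally many of these. So no group crosses between bands at most $k$ and bands above $k$, in either direction.

Consequently, a literal's exposure in a band is unchanged across every boundary except a junction involving that band. Across junction $k$, the number of its exposed tuples in bands $k$ and $k+1$ is unchanged.

At a test, the links in the tested band permute the owners. Follow the cycle through $*$. Its index starts at $\alpha(*)=p+1$, ends at $\beta(*)=0$, and falls by at most 1 per link. The cycle therefore passes through a literal of every $C_a$. That literal is linked to a different owner, so it is exposed.

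Hence, throughout the tests of stage $r$, every clause has a literal exposed in band $2r-1$, and every variable has a literal exposed in band $2r$. Call a variable *bad* in this stage if one of its literals is exposed in both bands.

Any other variable has at most one literal exposed in band $2r-1$. Make that literal true, and complete the assignment arbitrarily. This satisfies every clause without a bad variable. There are $5N/3$ clauses and each variable occurs in five, so at least $\gamma N/3$ variables are bad.

Suppose a literal $o$ is exposed in both bands during these tests. Then it is exposed in both just before the first junction of stage $r$. No earlier junction involves band $2r$, so $(o,1,2r)$ is exposed.

Over all stages, this gives at least $\gamma RN/3$ distinct exposed tuples in layer 1. They lie in different groups. □

THEOREM 3. *There is a constant $c>0$ such that, for every sufficiently large fixed $m$, approximating Problem 1 within $cm$ is NP-hard. This holds in both the absolute and relative versions, with one QI-attribute and loss equal to the number of suppressed tuples.*

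PROOF. By Lemmas 10–12, any ratio below $\gamma R/12$ would distinguish the two cases of Feige's theorem. Since $R\ge m/60$, we may take $c=\gamma/721$. □

## 7. RELATED WORK

The principle, its feasibility criterion and the total-loss objective are from [13]. Wang et al. [18] and Wang and Liu [17] extend proximity privacy to general notions of similarity. We know of no approximation ratio for Problem 1 in that line of work. The study of approximate $k$-anonymity began with Meyerson and Williams [15]. With a single attribute, optimal suppression for $k$-anonymity is computable in polynomial time [14], in contrast to Theorem 3.

Full chains are large color classes of a unit interval graph. Equitable coloring of such graphs is treated in [6], and the block swap of Lemma 3 is a form of de Werra's exchange for claw-free graphs [7]. Building chains from a bipartite matching goes back to Fulkerson [10]. Backurs et al. [2] use a tree decomposition to form small balanced groups for two categories.

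As noted in the proofs, we take the random decomposition from [8] and two rounding devices from work on the $k$-server problem [3, 5]. That problem places no lower bound on the work done by each server. The checkpoint term, the tokens and the clock argument of Lemma 7 are what allow such a bound to be enforced here.

## 8. CONCLUSIONS

For one numerical sensitive attribute and any admissible loss measure, exact $(\varepsilon,m)$-anonymity can be achieved within a factor of the optimal loss that depends only on $m$. For ultrametric measures, the best polynomial-time factor is $\Theta(m)$ unless P = NP.

For general measures we have not closed the gap between $\Omega(m)$ and $O(m\min\{m^2,\log n\})$. Our lower bound also does not cover interval loss on a fixed number of numerical QI-attributes. The algorithms have not been implemented, and their constants have not been optimized. Finally, the privacy guarantee is that of [13], which does not address an adversary who reasons about the algorithm used.
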